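# Sharp Consensus Thresholds for Decentralized Quantile Regression with Non-Convex Sparse Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized quantile regression can enforce agreement through a total variation penalty of weight $\omega$. This paper determines how large $\omega$ must be for every stationary point to be consensual and centrally stationary. Consider any connected graph with $L$ nodes, each holding $M$ i.i.d. samples with covariates in $[-1,1]$. Consensus at quantile level $\tau$ appears within an explicit window around $\sqrt{\tau(1-\tau)M}\,\Gamma$, where $\Gamma$ is a computable Gaussian width of the graph. This location does not depend on the data distribution. Non-convex penalties of level $\lambda$ can sustain disagreement for an additional weight of order $\lambda M\eta$, where $\eta$ is an inverse Cheeger constant, and this order is attained on every graph. We also bound $\Gamma$ on all graphs through a new routing inequality. In isoperimetric dimension $d$, its exact worst-case order is $L^{1/d-1/2}$ for $d<2$, $\log L$ for $d=2$, and $\sqrt{\log L}$ for $d>2$.

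## I. Introduction

Sensors that cannot pool their measurements must fit a common model by exchanging messages with their neighbors. Under heavy-tailed noise, a natural model is quantile regression with the smoothly clipped absolute deviation (SCAD) penalty [2] or the minimax concave penalty (MCP) [3]. Mirzaeifard, Ghaderyan and Werner [1] proposed a decentralized smoothing ADMM (DSAD) for this task. It replaces the consensus constraints by a total variation (TV) penalty of weight $\omega$.

Guarantees for such algorithms, including recent ones for fixed-parameter ADMM [4], concern stationary points. The question singled out in [1] is whether all those points are consensual and solve the centralized problem. A very large weight is a costly answer. The edge penalty parameter of DSAD grows in proportion to $\omega$, and so does the force that a faulty node can exert on a neighbor.

For convex costs, Ben-Ameur, Bianchi and Jakubowicz [5] characterized consensus by a cut condition at the unknown solution, and gave a worst-case weight for the median. Work on resilient optimization gives sufficient weights in terms of local gradients [6], [7]. The weight proposed in [1] is of order $M$ and ignores the graph. We will see that it is insufficient on some networks and far larger than necessary on others. Recent statistical analyses treat gradient tracking [8], or least squares with consensus as an infinite-weight limit [9], and do not locate a threshold.

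The graph parameter that governs the answer has been bounded through the Laplacian spectrum by Hütter and Rigollet [10]. Its order on the square grid is known from minimax matching and the random field Ising model [11], [12]. We control it on arbitrary graphs using only the sizes of cuts.

The main contributions are:

- A distribution-free location, with its leading constant, for the onset of consensus on any graph (Theorem 1).
- The exact worst-case order, on every graph, of the weight that removes all non-consensual stationary points under MCP and SCAD (Theorem 2).
- A routing inequality for all graphs, and a sharp classification of the required weight by isoperimetric dimension (Theorems 3 and 4).

***Mathematical Notations***: Vectors and matrices are bold, $\bar a$ is the average entry of $\mathbf a$, and $\partial$ is the subdifferential. The number of edges leaving a node set $S$ is $\operatorname{cut}(S)$. The positive constants $c,C$ may change between lines and, unless stated otherwise, depend at most on $\tau$. We write $a\asymp b$ when $cb\le a\le Cb$.

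## II. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $L\ge2$ nodes and edge-node incidence matrix $\mathbf D$. Node $l$ holds the samples $(\mathbf x_i,y_i)\in\mathbb R^P\times\mathbb R$ with $i\in\mathcal I_l$, where $|\mathcal I_l|=M$ and $P\ge1$. Put $n=LM$ and $\bar{\mathbf x}_i=[\mathbf x_i^{\mathsf T},1]^{\mathsf T}$.

**Assumption A.** The samples are i.i.d., $\|\mathbf x_i\|_\infty\le1$, and the conditional law of $y_i$ given $\mathbf x_i$ has no atoms.

No linear model and no moment of $y_i$ is assumed. Almost surely, no coefficient vector makes more than $P+1$ residuals vanish. Indeed, any $P+2$ of the $\bar{\mathbf x}_i$ satisfy a nontrivial linear relation, which their responses almost surely violate.

With the normalization of the augmented Lagrangian in [1], the objective is

$$
F_\omega(\mathbf W)=\sum_{l}\Big[\sum_{i\in\mathcal I_l}\rho_\tau(y_i-\bar{\mathbf x}_i^{\mathsf T}\mathbf w_l)+MP_{\lambda,\gamma}(\mathbf w_l)\Big]+\omega\operatorname{TV}(\mathbf W).
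$$

Here $\operatorname{TV}(\mathbf W)=\sum_{\{l,j\}\in\mathcal E}\|\mathbf w_l-\mathbf w_j\|_1$, and $\rho_\tau(u)=\max\{\tau u,(\tau-1)u\}$ with $\tau\in(0,1)$. The penalty $P_{\lambda,\gamma}(\mathbf w)=\sum_{p\le P}g(w_p)$ is MCP, SCAD or $\ell_1$, and leaves the intercept free.

In each case $g$ is nonnegative, $\lambda$-Lipschitz, weakly convex and piecewise quadratic. By the Frank–Wolfe theorem, $F_\omega$ attains its minimum on every linear subspace. By the sum rule, $\mathbf W$ is stationary exactly when

$$
\sum_{i\in\mathcal I_l}\psi_i\bar{\mathbf x}_i-M\mathbf q_l=\omega\boldsymbol\zeta_l\qquad(l\in\mathcal V)\tag{1}
$$

for some $\psi_i\in\partial\rho_\tau(y_i-\bar{\mathbf x}_i^{\mathsf T}\mathbf w_l)$, $\mathbf q_l\in\partial P_{\lambda,\gamma}(\mathbf w_l)$ and $(\boldsymbol\zeta_l)_l\in\partial\operatorname{TV}(\mathbf W)$. The last inclusion implies $\sum_l\boldsymbol\zeta_l=\mathbf 0$ and $\sum_l\boldsymbol\zeta_l^{\mathsf T}\mathbf w_l=\operatorname{TV}(\mathbf W)$.

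Call $\mathbf W$ *consensual* if all $\mathbf w_l$ coincide. The *centralized problem* is the restriction of $F_\omega$ to such points. Summing (1) shows that a consensual stationary point is centrally stationary. We study two thresholds:

- $\omega_-$ is the infimum of the weights $\omega\ge0$ for which some stationary point is consensual.
- $\omega_+$ is the least nonnegative weight above which the stationary points of $F_\omega$ are exactly the centralized stationary points, copied to all nodes.

Clearly $\omega_-\le\omega_+$. For the $\ell_1$ penalty they are equal by convexity.

For $\mathbf a\in\mathbb R^L$, define the seminorm

$$
\|\mathbf a\|_*=\max_S\frac{|\sum_{l\in S}(a_l-\bar a)|}{\operatorname{cut}(S)}=\min\{\|\boldsymbol\xi\|_\infty:\mathbf D^{\mathsf T}\boldsymbol\xi=\mathbf a-\bar a\mathbf 1\},\tag{2}
$$

where $S$ ranges over nonempty proper subsets. The equality is max-flow min-cut duality [5, Props. 1 and 3]. It gives $(\mathbf a-\bar a\mathbf 1)^{\mathsf T}\mathbf f\le\|\mathbf a\|_*\|\mathbf D\mathbf f\|_1$ for every $\mathbf f$.

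With $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I_L)$ and $\operatorname{vol}(S)=|S|(L-|S|)/L$, set

$$
\Gamma=\mathbb E\|\mathbf z\|_*,\qquad \sigma=\max_S\frac{\sqrt{\operatorname{vol}(S)}}{\operatorname{cut}(S)},\qquad \eta=\max_S\frac{\operatorname{vol}(S)}{\operatorname{cut}(S)}.
$$

The first formula in (2) yields

$$
\|\mathbf a\|_*\le\sigma\|\mathbf a\|_2,\quad \|\mathbf a\|_*\le2\eta\|\mathbf a\|_\infty,\quad \sigma\le\sqrt{\pi/2}\,\Gamma,\quad \eta\le\sigma\sqrt L/2.\tag{3}
$$

## III. The Consensus Threshold

We first reduce the problem to scores at a single coefficient vector. Let $\mathcal Q$ consist of the $\boldsymbol\psi\in\mathbb R^n$ with $\sum_i\psi_i=0$ such that, for one common $\mathbf w$, every $\psi_i$ lies in $\partial\rho_\tau(y_i-\bar{\mathbf x}_i^{\mathsf T}\mathbf w)$. Put

$$
a_l^{\boldsymbol\psi,p}=\sum_{i\in\mathcal I_l}\psi_i\bar x_{ip},\qquad a_-=\inf_{\boldsymbol\psi\in\mathcal Q}\|\mathbf a^{\boldsymbol\psi,P+1}\|_*,\qquad a_+=\sup_{\boldsymbol\psi\in\mathcal Q}\max_{p\le P+1}\|\mathbf a^{\boldsymbol\psi,p}\|_*.
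$$

The bounds on $\omega_-$ below follow the convex criterion of [5]. The bound on $\omega_+$ covers all stationary points of the non-convex problem.

**Lemma 1.** *For arbitrary data, $a_-\le\omega_-\le a_+$ and $\omega_+\le a_++2\lambda M\eta$.*

*Proof.* At a consensual stationary point, the intercept coordinate of (1) gives $\boldsymbol\psi\in\mathcal Q$ and $\|\mathbf a^{\boldsymbol\psi,P+1}\|_*\le\omega$. Hence $a_-\le\omega_-$.

A centralized stationary point has subgradients with $\sum_i\psi_i\bar{\mathbf x}_i=n\mathbf q$, so $\boldsymbol\psi\in\mathcal Q$. Take every $\mathbf q_l=\mathbf q$. The flows in (2) then solve (1) whenever $\omega\ge a_+$.

Now let $\mathbf W$ be any stationary point, with subgradients $\psi_i'$ and $\mathbf q_l$. Summing (1) gives $\sum_i\psi_i'\bar{\mathbf x}_i=n\bar{\mathbf q}$, where $\bar{\mathbf q}=L^{-1}\sum_l\mathbf q_l$. The convex piecewise linear function

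$$
\mathbf w\mapsto\sum_i\rho_\tau(y_i-\bar{\mathbf x}_i^{\mathsf T}\mathbf w)+n\bar{\mathbf q}^{\mathsf T}\mathbf w
$$

is therefore bounded below by $\sum_i\psi_i'y_i$, and has a minimizer $\hat{\mathbf w}$. At $\hat{\mathbf w}$ there is $\boldsymbol\psi\in\mathcal Q$ with $\sum_i\psi_i\bar{\mathbf x}_i=n\bar{\mathbf q}$.

Monotonicity of $\partial\rho_\tau$ gives $(\psi_i'-\psi_i)\bar{\mathbf x}_i^{\mathsf T}(\mathbf w_l-\hat{\mathbf w})\le0$ for $i\in\mathcal I_l$. Pairing (1) with $\mathbf w_l-\hat{\mathbf w}$, we obtain

$$
\omega\operatorname{TV}(\mathbf W)\le\sum_l\Big(\sum_{i\in\mathcal I_l}\psi_i\bar{\mathbf x}_i-M\mathbf q_l\Big)^{\mathsf T}(\mathbf w_l-\hat{\mathbf w})\le(a_++2\lambda M\eta)\operatorname{TV}(\mathbf W).
$$

The last step uses (3) and the fact that the vectors in the large parentheses sum to zero. Thus $\omega>a_++2\lambda M\eta$ forces consensus. ∎

**Theorem 1 (Location of the Threshold).** *Under Assumption A, let*

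$$
\omega^\star=\sqrt{\tau(1-\tau)M}\,\Gamma,\qquad \Delta=\sigma\sqrt{MP\log(3\Gamma/\sigma)}+\Gamma P\log n.
$$

*Then, on every graph,*

$$
\mathbb E|\omega_--\omega^\star|\le C\Delta,\qquad \mathbb E|\omega_+-\omega^\star|\le C\Delta+2\lambda M\eta.
$$

*In particular, for fixed $\tau$ and $P$, we have $\omega_-/\omega^\star\to1$ in mean whenever $\Gamma/\sigma\to\infty$ and $M/\log^2n\to\infty$. The same holds for $\omega_+$ if also $\lambda\sqrt n=o(\Gamma/\sigma)$.*

*Proof.* The sets $H_{\mathbf w}=\{(\mathbf x,y):y<\bar{\mathbf x}^{\mathsf T}\mathbf w\}$ form a class of VC dimension at most $P+1$. For $H$ in this class, let $\phi_{H,p}=(\tau-1_H)\bar x_p$. For a function $\phi$, let $\mathbf A(\phi)$ be the vector of node sums $\sum_{i\in\mathcal I_l}\phi(\mathbf x_i,y_i)$, and let $\operatorname{sd}(\phi)$ be the standard deviation of $\phi$. The first three steps prove

$$
\mathbb E\sup_{H,p}\Big|\|\mathbf A(\phi_{H,p})\|_*-\sqrt M\operatorname{sd}(\phi_{H,p})\Gamma\Big|\le C\Delta.\tag{4}
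$$

We use symmetrization, the contraction principle, Gaussian concentration, Dudley's entropy bound and the basic VC estimates in their standard forms [15], [16].

*Step 1. One function.* By Sakhanenko's theorem [17], a centered sum of $M$ i.i.d. variables in $[-1,1]$ can be coupled with a centered Gaussian of equal variance so that their difference $\delta$ satisfies $\mathbb Ee^{c|\delta|}\le1+M$. Apply this independently at each node to $\phi=\phi_{H,p}$:

$$
\mathbf A(\phi)=M(\mathbb E\phi)\mathbf 1+\sqrt M\operatorname{sd}(\phi)\mathbf z+\boldsymbol\delta.
$$

The $\delta_l$ are independent and centered. Symmetrization and contraction give

$$
\mathbb E\|\boldsymbol\delta\|_*\le C\Gamma\,\mathbb E\max_l|\delta_l|\le C\Gamma\log n.
$$

Hence $\mathbb E\|\mathbf A(\phi)\|_*$ is within $C\Gamma\log n$ of $\sqrt M\operatorname{sd}(\phi)\Gamma$.

*Step 2. A finite net.* Under any probability measure and for $0<u\le1/2$, the class has a $u^2$-net of size at most $u^{-CP}$ for the distance $\Pr(H\triangle H')$. Take such a net with $u=\epsilon:=\sigma/(3\Gamma)<1/2$.

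By (3), $\|\mathbf A(\phi)\|_*$ is a convex, $\sigma\sqrt M$-Lipschitz function of $n$ independent variables in $[-1,1]$. Talagrand's convex concentration inequality makes it sub-Gaussian about its mean at scale $C\sigma\sqrt M$. The expected largest deviation over the net and all $p$ is therefore at most $C\sigma\sqrt{MP\log(1/\epsilon)}\le C\Delta$.

*Step 3. Between net points.* Let $\mathcal F$ consist of the functions $(1_H-1_{H'})\bar x_p$ with $\Pr(H\triangle H')\le\epsilon^2$. Since $\|\cdot\|_*$ vanishes on constant vectors, symmetrization gives

$$
\mathbb E\sup_{\mathcal F}\|\mathbf A(\phi)\|_*\le C\,\mathbb E\sup_{\mathcal F}\|\mathbf G(\phi)\|_*.
$$

Here $G_l(\phi)=\sum_{i\in\mathcal I_l}z_i'\phi(\mathbf x_i,y_i)$, with independent standard Gaussians $z_i'$. Condition on the data and put

$$
\varrho(\phi,\phi')^2=\max_l\sum_{i\in\mathcal I_l}(\phi-\phi')^2(\mathbf x_i,y_i).
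$$

By contraction, $\|\mathbf G(\phi-\phi')\|_*$ has mean at most $\Gamma\varrho(\phi,\phi')$. It concentrates at scale $\sigma\varrho(\phi,\phi')$. Thus $\phi\mapsto\|\mathbf G(\phi)\|_*$ has sub-Gaussian increments for the pseudometric $C\Gamma\varrho$.

Let $K\ge0$ be the least number such that, for all $H,H'$, every node has at most $2M\Pr(H\triangle H')+K$ samples in $H\triangle H'$. The relative VC inequality [18, Thm. 5.1] gives

$$
\Pr(K>t)\le4L(2M+1)^{2P+2}e^{-t/4},
$$

so $\mathbb EK\le CP\log n$.

The class $\mathcal F$ contains zero and has $\varrho$-radius at most $(2M\epsilon^2+K)^{1/2}$. By Sauer's lemma, its log covering number at every scale $r$ is at most $CP\log n$. For $r$ between $4\sqrt K$ and the radius, we have $r\le2\epsilon\sqrt M$, and the nets of Step 2 give the bound $CP\log(6\sqrt M/r)$. Dudley's bound now yields

$$
\mathbb E\sup_{\mathcal F}\|\mathbf A(\phi)\|_*\le C\Gamma\Big(P\log n+\epsilon\sqrt{MP\log(1/\epsilon)}\Big)\le C\Delta.
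$$

Moving to a net point changes $\operatorname{sd}(\phi_{H,p})$ by at most $\epsilon$, and $\epsilon\sqrt M\Gamma\le C\Delta$. This proves (4).

*Step 4. The score variance.* Let $\boldsymbol\psi\in\mathcal Q$ correspond to $\mathbf w$, and put $H=H_{\mathbf w}$. We have $\psi_i=\tau-1_H(\mathbf x_i,y_i)$ except at $P+1$ or fewer indices. Hence

$$
\|\mathbf a^{\boldsymbol\psi,p}-\mathbf A(\phi_{H,p})\|_*\le\sigma(P+1).\tag{5}
$$

Since $\sum_i\psi_i=0$, the empirical frequency of $H$ is within $(P+1)/n$ of $\tau$. The uniform VC bound gives $|\Pr(H)-\tau|\le Y$ simultaneously for all such $H$, where $\mathbb EY\le CP/\sqrt n$. Consequently,

$$
\operatorname{sd}(\phi_{H,p})^2\le\mathbb E(\tau-1_H)^2\le\tau(1-\tau)+Y,\qquad \operatorname{sd}(\phi_{H,P+1})^2\ge\tau(1-\tau)-Y.
$$

As $\sqrt M\Gamma\,\mathbb EY\le C\Delta$, (4) and (5) show that $a_-$ and $a_+$ both differ from $\omega^\star$ by at most $C\Delta$ in mean. Lemma 1 gives the two inequalities. The limits follow, using $2\lambda M\eta\le\lambda\sqrt n\,\sigma\sqrt M$. ∎

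The weight $\omega^\star$ can be estimated before any data arrive, by solving the flow problem (2) for simulated Gaussian vectors. In this respect it resembles the pivotal sparsity parameter of Belloni and Chernozhukov [14]. The next result shows that the extra term for $\omega_+$ is unavoidable.

**Theorem 2 (Price of Non-Convexity).** *Let the penalty be MCP or SCAD with $0<\lambda\le1$, and let $M\ge C_0\log^2n$ for a sufficiently large $C_0$. On every graph, $\mathbb E\omega_+\ge c\sqrt M\Gamma$ for every law satisfying Assumption A. The supremum over these laws satisfies*

$$
\sup\mathbb E\omega_+\asymp\sqrt M\,\Gamma+\lambda M\eta.
$$

*All constants here depend only on $\tau$ and $P$.*

*Proof.* Theorem 1 gives the upper bound. We prove a lower bound for each term.

*Step 1. Sampling noise.* If $\Gamma/\sigma$ exceeds a large constant, Theorem 1 gives $\mathbb E\omega_+\ge\omega^\star/2$. It remains to show that $\mathbb E\omega_+\ge c\sigma\sqrt M$.

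Condition on the unordered sample and fix a centralized minimizer. The indices of its negative residuals form a uniformly random set $\mathcal J$ of fixed size, with $\big||\mathcal J|-\tau n\big|\le P+1$. The minimizer is stationary for every $\omega>\omega_+$, so (1) and (5) give

$$
\omega_+\ge\big\|(|\mathcal J\cap\mathcal I_l|)_l\big\|_*-\sigma(P+1).
$$

Let $S$ attain $\sigma$. The number of indices of $\mathcal J$ held in $S$ is hypergeometric, with variance $V\ge cM\operatorname{vol}(S)\ge1$. A hypergeometric variable is distributed as a sum of independent Bernoulli variables, so its fourth central moment is at most $4V^2$. By Hölder's inequality, its mean absolute deviation is at least $\sqrt V/2$. Thus $\mathbb E\omega_+\ge c\sigma\sqrt M-\sigma(P+1)$, which suffices when $C_0$ is large.

*Step 2. A trapped region.* Let $x_1=\pm\lambda/2$ with equal probabilities, and let the other covariates vanish. Let $y$ be $\beta x_1$ plus independent uniform noise on $[-1,1]$, where $\beta>0$ is chosen below.

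Let $S$ attain $h=\min_{0<|S|\le L/2}\operatorname{cut}(S)/|S|$. Put $\tau_0=\min\{\tau,1-\tau\}$ and

$$
\omega=\frac{\tau_0\lambda M}{16h}\ge\frac{\tau_0\lambda M\eta}{16}.
$$

Let $\mathbf W$ minimize $F_\omega$ subject to $w_{l,1}=0$ for all $l\in S$. We claim that it is an unconstrained local minimizer.

Start from any feasible point and change the constrained entries to small values $u_l$. The penalty grows by at least $\frac34\lambda M\|\mathbf u\|_1$, and the loss falls by at most $\frac12\lambda M\|\mathbf u\|_1$. With $A_t=\{l\in S:|u_l|>t\}$, the change in TV is at least

$$
\sum_{\substack{\{l,j\}\in\mathcal E\\ l,j\in S}}\big||u_l|-|u_j|\big|-\sum_{\substack{\{l,j\}\in\mathcal E\\ l\in S,\,j\notin S}}|u_l|=\int_0^\infty[\operatorname{cut}(S\setminus A_t)-\operatorname{cut}(S)]\,dt\ge-h\|\mathbf u\|_1.
$$

Since $\omega h\le\lambda M/4$, the claim follows.

*Step 3. Failure of consensus.* There are $m\ge n/2$ samples outside $S$. By Chebyshev's inequality, with probability at least $1-8/n$ each sign of $x_1$ occurs at least $m/4$ times among them.

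On this event, suppose that $\mathbf W$ is consensual, with intercept $b$. Outside $S$, change the first coefficient to $\beta$ and the intercept to zero. The loss falls by at least $\tau_0\lambda m(\beta+|b|)/8-2m$. The penalty grows by at most $m\sup g$, which is finite. The coupling term grows by

$$
\omega h|S|(\beta+|b|)\le\tau_0\lambda m(\beta+|b|)/16.
$$

For $\beta>16(2+\sup g)/(\tau_0\lambda)$, this contradicts minimality. Hence $\omega_+\ge\omega$ with probability at least $1-8/n$. ∎

## IV. Dependence on the Network

We now bound $\Gamma$ in terms of cuts. Define

$$
\Phi(m)=\min_{m\le|S|\le L/2}\operatorname{cut}(S),\qquad \Theta=\sum_{m=1}^{\lfloor L/2\rfloor}\Phi(m)^{-2}.
$$

Since $\Phi$ is nondecreasing and $\Phi(m)\ge\sqrt{m/2}/\sigma$,

$$
\sigma^2\le\Theta\le2\sigma^2(1+\log L).\tag{6}
$$

Sums of this form occur in Thomassen's transience criterion [19], where they bound the energy of one flow summed over all edges. We need flows from all nodes at once, with their squares summed on each single edge.

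**Theorem 3 (Routing Inequality).** *Every connected graph has a matrix $\mathbf R$ with $\mathbf D^{\mathsf T}\mathbf R=\mathbf I-\mathbf 1\mathbf 1^{\mathsf T}/L$ whose rows satisfy $\|\mathbf r_e\|_2^2\le C\Theta$. Consequently, with absolute constants,*

$$
c\sigma\le\Gamma\le C\sqrt{\Theta\log L}\le C\sigma\log L.
$$

For comparison, an $O(\log L)$-competitive linear oblivious routing [13] gives row norms $O(\sigma\log L)$ and hence $\Gamma=O(\sigma\log^{3/2}L)$. The bounds in [10] use the particular routing given by the pseudoinverse of $\mathbf D$.

Our proof borrows three devices: reweighted electrical flows [20], the isotropy of spectral embeddings [21], and a choice of scale in the spirit of Korevaar's decomposition [22].

For integers $k\ge0$ with $64^k\le L/2$, put

$$
s_k=\frac{8^k}{\Phi(\lceil64^{k-1}\rceil)},\qquad \tilde s_k=\sum_{j=0}^k2^{-j}s_{k-j}.
$$

Monotonicity of $\Phi$ and Young's convolution inequality give $\sum_k\tilde s_k^2\le4\sum_ks_k^2\le C\Theta$.

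**Lemma 2.** *Let $\varrho$ be a pseudometric on $\mathcal V$, with closed balls $B(v,r)$, and write $\varrho(e)$ for the distance between the ends of an edge $e$. Suppose that $r>0$ and $|B(v,r)|\le64^k\le L/2$ for all $v\in A$. If $\mathcal E_A$ is the set of edges with an endpoint within distance $r$ of $A$, then*

$$
r|A|\le8^{k+1}\tilde s_k\sum_{e\in\mathcal E_A}\varrho(e).
$$

*Proof.* Put $v\in A$ in $A_j$ if $j$ is the largest integer with $|B(v,4^{-j}r)|\le64^{k-j}$. Then $0\le j\le k$.

Fix $j$ and let $u=4^{-j-1}r$. Choose a maximal set $Z\subseteq A_j$ with mutual distances greater than $4u$. Its balls of radius $4u$ cover $A_j$, so $|A_j|\le64^{k-j}|Z|$.

For $v\in Z$ and $t\in[u,2u]$, we have $64^{k-j-1}<|B(v,t)|\le L/2$. Hence $\operatorname{cut}(B(v,t))\ge8^{k-j}/s_{k-j}$. An edge $e$ leaves $B(v,t)$ for a set of radii of length at most $\varrho(e)$, and it meets at most two of the disjoint balls $B(v,2u)$. Integrating in $t$ gives

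$$
|Z|\,u\,8^{k-j}/s_{k-j}\le2\sum_{e\in\mathcal E_A}\varrho(e).
$$

Thus $r|A_j|\le8^{k+1}2^{-j}s_{k-j}\sum_{e\in\mathcal E_A}\varrho(e)$. Sum over $j$. ∎

*Proof of Theorem 3.*

*Step 1. Reduction to a trace.* By the minimax theorem, it suffices to find, for each probability vector $\boldsymbol\mu$ on the edges, an admissible $\mathbf R$ with $\sum_e\mu_e\|\mathbf r_e\|_2^2\le C\Theta$. Averaging $\boldsymbol\mu$ with the uniform vector costs a factor of two, so assume $\boldsymbol\mu>0$. Take

$$
\boldsymbol\Lambda=\mathbf D^{\mathsf T}\operatorname{diag}(\boldsymbol\mu)^{-1}\mathbf D,\qquad \mathbf R=\operatorname{diag}(\boldsymbol\mu)^{-1}\mathbf D\boldsymbol\Lambda^\dagger.
$$

This matrix is admissible, and the weighted sum equals $J:=\operatorname{tr}\boldsymbol\Lambda^\dagger$.

Let $\nu_i$ be the nonzero eigenvalues of $\boldsymbol\Lambda$, with orthonormal eigenvectors $\mathbf u_i$. By (2), (3) and Cauchy–Schwarz, $1\le\sigma\|\mathbf D\mathbf u_i\|_1\le\sigma\sqrt{\nu_i}$. For $t>0$, define

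$$
\mathbf f_t(v)=(u_i(v))_{i:\nu_i<1/t},\qquad b_t(v)=\|\mathbf f_t(v)\|_2,\qquad \varrho_t(v,v')=\|\mathbf f_t(v)-\mathbf f_t(v')\|_2.
$$

Both $b_t\le1$ and $\varrho_t$ are nonincreasing in $t$. The count $N(t)=\#\{i:\nu_i<1/t\}$ vanishes for $t\ge\sigma^2$ and satisfies

$$
N(t)=\sum_vb_t(v)^2,\qquad \int_0^\infty N(t)\,dt=J,\qquad \sum_e\frac{t\varrho_t(e)^2}{\mu_e}\le N(t).\tag{7}
$$

*Step 2. Three classes of nodes.* Give $v$ level $k\ge1$ if $2\cdot8^{-k}<b_t(v)\le16\cdot8^{-k}$. Nodes with $b_t(v)=0$ contribute nothing. Put $K=2048$.

Nodes whose level satisfies $64^k>L/2$ contribute at most $512$ to $N(t)$. Nodes with $b_{Kt}(v)>8^{-k}/2$ contribute at most $1024N(Kt)$.

Let $A_{k,t}$ contain the remaining nodes of level $k$, and put $r=8^{-k}/2$. For $v\in A_{k,t}$, every $v'$ in its $\varrho_t$-ball of radius $r$ satisfies $\mathbf f_t(v')^{\mathsf T}\mathbf f_t(v)\ge b_t(v)^2/2$. Orthonormality gives

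$$
\sum_{v'}\big(\mathbf f_t(v')^{\mathsf T}\mathbf f_t(v)\big)^2=b_t(v)^2.
$$

The ball therefore has at most $4/b_t(v)^2\le64^k$ nodes. By the triangle inequality, it lies in

$$
U_{k,t}=\{v':b_{Kt}(v')\le8^{-k}<b_t(v')\le17\cdot8^{-k}\}.
$$

Let $\mathcal E_{k,t}$ be the set of edges meeting $U_{k,t}$. Lemma 2 bounds the contribution of $A_{k,t}$ by $C\tilde s_k\sum_{e\in\mathcal E_{k,t}}\varrho_t(e)$. Integrating the three contributions gives

$$
J\le512\sigma^2+\frac J2+C\int_0^\infty\sum_k\sum_{e\in\mathcal E_{k,t}}\tilde s_k\varrho_t(e)\,dt.\tag{8}
$$

*Step 3. Bounded overlap.* For fixed $t$, a node lies in at most two sets $U_{k,t}$, so an edge lies in at most four sets $\mathcal E_{k,t}$.

For fixed $k$, if a node lies in both $U_{k,t}$ and $U_{k,t'}$ with $t<t'$, then monotonicity forces $t'<Kt$. Hence $\int1\{e\in\mathcal E_{k,t}\}\,dt/t\le2\log K$ for every edge.

Write each summand in (8) as $(\tilde s_k\sqrt{\mu_e/t})(\varrho_t(e)\sqrt{t/\mu_e})$. Cauchy–Schwarz and (7) bound the integral by

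$$
\Big(2\log K\sum_k\tilde s_k^2\Big)^{1/2}(4J)^{1/2}\le C\sqrt{\Theta J}.
$$

With (6), this gives $J\le C\Theta$, and the routing exists.

Finally, (2) gives $\|\mathbf z\|_*\le\|\mathbf R\mathbf z\|_\infty$. The Gaussian maximal inequality, (3) and (6) yield the bounds on $\Gamma$. ∎

The routing also gives a guarantee when nodes hold very few samples and $P$ exceeds $n$.

**Corollary 1 (Sparse Stationary Points).** *Under Assumption A, let $M\ge1$, $1\le s\le P$ and $t>0$. With probability at least $1-e^{-t}$, for all*

$$
\omega>C\sqrt{M\Theta\,[s\log(eP/s)+\log L+t]}+2\lambda M\eta,
$$

*every stationary point that uses at most $s$ covariates across the network is consensual.*

*Proof.* Such a point is stationary for a submodel with $s$ covariates. Fix a submodel, one of its coordinates $p$, and an edge $e$. Consider

$$
\sup_H\big|\mathbf r_e^{\mathsf T}\big(\mathbf A(\phi_{H,p})-\mathbb E\mathbf A(\phi_{H,p})\big)\big|.
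$$

Symmetrize, and apply Dudley's bound with the VC nets for the empirical measure weighted by $r_{el}^2$. The mean is at most $C\sqrt{sM\Theta}$. Changing one sample at node $l$ changes the supremum by at most $2|r_{el}|$, so McDiarmid's inequality gives sub-Gaussian deviations at scale $C\sqrt{M\Theta}$.

Take a union bound over the $\binom Ps(s+1)|\mathcal E|$ choices. Zero residuals add at most $\sigma\sqrt{M(s+1)}$ to $a_+$. Now apply (2), (6) and Lemma 1 in each submodel. ∎

Say that $\mathcal G$ has *isoperimetric dimension* $d\ge1$, with constant $\kappa>0$, if $\operatorname{cut}(S)\ge\kappa|S|^{1-1/d}$ whenever $0<|S|\le L/2$.

**Theorem 4 (Three Regimes).** *Such a graph satisfies*

$$
\Gamma\le C_{d,\kappa}\begin{cases}L^{1/d-1/2},&1\le d<2,\\ \log L,&d=2,\\ \sqrt{\log L},&d>2.\end{cases}
$$

*For each $d$ and sufficiently small $\kappa$, the order is attained by arbitrarily large graphs of bounded average degree. For $d>2$, every family of such graphs with bounded average degree attains it.*

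*Proof.* Constants may depend on $d$ and $\kappa$.

*Step 1. Dimension at least two.* Theorem 3 gives both upper bounds, because $\Theta\le C\log L$ for $d=2$ and $\Theta\le C$ for $d>2$. If the average degree is bounded, then half of the nodes have bounded degree. Testing (2) on these singletons gives $\Gamma\ge c\sqrt{\log L}$. Bounded-degree expanders provide examples for every $d>2$.

*Step 2. Entropy below dimension two.* Fix $d'\in(d,2)$. For $b\ge1$, put

$$
\mathcal S_b=\{S:|S|\le L/2,\ \operatorname{cut}(S)\le b\},\qquad \alpha=b^dL^{1-d}.
$$

For $0<\varepsilon\le1$, let $\mathcal P\subseteq\mathcal S_b$ have mutual Hamming distances greater than $\varepsilon L$. We show that

$$
\log|\mathcal P|\le C(1+\alpha\varepsilon^{1-d'}).\tag{9}
$$

The argument uses sampling and prediction, as in Haussler's packing bound [23].

Let $X$ be uniform on $\mathcal P$, and let $\varrho(v,v')$ be the probability that $X$ separates $v$ and $v'$. Then $\sum_e\varrho(e)\le b$. In this regime $8^k\tilde s_k\le C64^{k/d}$. For $u\le1/128$, Lemma 2 therefore shows that the fraction of nodes with $|B(v,r)|\le uL$ is at most $C(\alpha u)^{1/d}/r$.

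Draw independent uniform nodes $v_0,v_1,\ldots$, independently of $X$. Integrating the last bound against $ke^{-ku}\,du$ gives

$$
\Pr\Big(\min_{1\le i\le k}\varrho(v_0,v_i)>r\Big)\le C(\alpha/k)^{1/d}/r+e^{-k/128}.
$$

Let $p_k=\mathbb E\min_{1\le i\le k}\varrho(v_0,v_i)$. This is the error probability when membership of $v_0$ in $X$ is predicted from its nearest sampled node. Integrate over $r\in[0,1]$, truncating the bound at one, and absorb logarithms into a smaller exponent. Both $p_k$ and its binary entropy are then at most $C(\alpha/k)^{1/d'}+Ce^{-ck}$.

Choose $k=\lceil C(\alpha\varepsilon^{-d'}+\log(e/\varepsilon))\rceil$ so that $p_k\le\varepsilon/8$. By the chain rule, the entropy of the bits $1_X(v_1),\ldots,1_X(v_k)$, given the sampled nodes, is at most

$$
C+Ck(\alpha/k)^{1/d'}\le C(1+\alpha\varepsilon^{1-d'}).
$$

By Markov's inequality, with probability at least $3/4$ these bits predict $X$ with at most $\varepsilon L/2$ errors, which identifies it in $\mathcal P$. Fano's inequality proves (9).

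*Step 3. Summing over cut sizes.* Let $\varepsilon_0=\max_{S\in\mathcal S_b}|S|/L$. Dudley's bound and (9) give

$$
\frac1b\,\mathbb E\max_{S\in\mathcal S_b}\Big|\sum_{l\in S}(z_l-\bar z)\Big|\le CL^{1/d-1/2}\alpha^{-1/d}\big(\varepsilon_0^{1/2}+\alpha^{1/2}\varepsilon_0^{1-d'/2}\big).
$$

For $\alpha\ge1$, the factor after $L^{1/d-1/2}$ is at most $2\alpha^{1/2-1/d}$, a negative power of $\alpha$.

The case $\alpha<1$ requires $d>1$, and isoperimetry then gives $\varepsilon_0\le C\alpha^{1/(d-1)}$. The factor is at most $C\alpha^\theta$, where

$$
\theta=\frac{1+d-d'}{2(d-1)}-\frac1d.
$$

This exponent is positive when $d'$ is close enough to $d$. Summing over dyadic $b$ proves $\Gamma\le CL^{1/d-1/2}$.

For sharpness, the $a\times\lceil a^{d-1}\rceil$ grid has dimension $d$. Its middle cut gives $\Gamma\ge c\sigma\ge cL^{1/d-1/2}$.

*Step 4. An extremal graph in dimension two.* We use the classical diamond graphs. The graph $\mathcal D_0$ is one edge between two terminals. The graph $\mathcal D_j$ has two parallel branches between its terminals, each consisting of two copies of $\mathcal D_{j-1}$ joined at a midpoint. It has $4^j$ edges, $N_j=\frac23(4^j-1)$ interior nodes, and $2^j$ edge-disjoint paths between its terminals.

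Take $\mathcal G=\mathcal D_k$, and call the nested copies of $\mathcal D_j$ *blocks* of height $j$. A set $S$ *splits* a block if it contains exactly one terminal. It then cuts at least $2^j$ edges in that block.

If $S$ splits $\mathcal D_k$, then $L\le2\operatorname{cut}(S)^2$. Otherwise, complement $S$ if necessary so that it contains neither terminal. For $v\in S$, descend through the blocks to an edge at $v$. The first block with a terminal in $S$ is split. Thus the maximal split blocks cover $S$. They are edge-disjoint and have at most $2\cdot4^j$ nodes each, so $|S|\le2\operatorname{cut}(S)^2$. Hence $\mathcal D_k$ has dimension two.

We now choose a cut one scale at a time, as in the grid lower bound of [12]. For a block $Q$ of height $j\ge1$, let $\mathbf h_Q$ equal $N_j^{-1/2}$ on the interior of its first branch, $-N_j^{-1/2}$ on that of its second, and zero elsewhere. These vectors are orthonormal. Put $\epsilon_Q=\operatorname{sign}(\mathbf h_Q^{\mathsf T}\mathbf z)$.

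Define $\mathbf f\in\{\pm1\}^L$ from the top down, giving the two outer terminals opposite values. In a block with equal terminal values, give both midpoints that value. In a split block $Q$, give the first midpoint $\epsilon_Q$ and the second $-\epsilon_Q$.

There are $2^{k-j}$ split blocks of height $j$, so $\|\mathbf D\mathbf f\|_1=2^{k+1}$. By induction, $\mathbf f$ sums to zero on every split block. Therefore $\mathbf h_Q^{\mathsf T}\mathbf f=0$ on unsplit blocks, while on split blocks

$$
\epsilon_Q\mathbf h_Q^{\mathsf T}\mathbf f=\frac{2(1+N_{j-1})}{\sqrt{N_j}}\ge\frac{2^j}3.
$$

The conditional mean of $\mathbf z$ given all the signs is $\sqrt{2/\pi}\sum_Q\epsilon_Q\mathbf h_Q$. Consequently,

$$
2^{k+1}\Gamma\ge\mathbb E\,\mathbf f^{\mathsf T}\mathbf z\ge\sqrt{2/\pi}\;k2^k/3.
$$

Thus $\Gamma\ge k/8\ge c\log L$. ∎

## V. Examples

Under Assumption A, the condition on the weight in [1, Thm. 1] reads $\omega>M(\max\{\tau,1-\tau\}+\lambda)$. A condition of this form cannot ensure consensus on all graphs.

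Take a path with an even number $L$ of nodes, $M=P=1$, $\tau=1/2$, $x_l=1$ and $y_l=l$. The only member of $\mathcal Q$ equals $-1/2$ on the first half and $1/2$ on the second. Lemma 1 gives $\omega_-=L/4$. Already for $L=4$ and $\lambda<1/2$, some weights satisfy the condition of [1] but admit no consensual stationary point.

For random data, the table gives the orders of the parameters in Theorems 1 and 2.

| Network | $\sigma$ | $\eta$ | $\Gamma$ |
|---|---|---|---|
| Path | $\sqrt L$ | $L$ | $\sqrt L$ |
| Square grid | $1$ | $\sqrt L$ | $(\log L)^{3/4}$ |
| Diamond graph | $1$ | $\sqrt L$ | $\log L$ |
| Cubic grid | $1$ | $L^{1/3}$ | $\sqrt{\log L}$ |
| Bounded-degree expander | $1$ | $1$ | $\sqrt{\log L}$ |

The square-grid value of $\Gamma$ comes from [11] and [12, Thm. 1.6, Prop. 2.2 and Eq. (11)]. These show that the largest ratio of a Gaussian sum to the boundary size, over connected subsets of a box, has mean of order $(\log L)^{3/4}$. The maximum in (2) is attained on a connected set of at most $L/2$ nodes [5, Prop. 3]. For such sets the boundaries in the box and in $\mathbb Z^2$ are comparable, and centering changes the mean by $O(1)$. The other values of $\Gamma$ follow from Theorem 4.

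In every row except the first, $\Gamma/\sigma\to\infty$, so Theorem 1 identifies the leading constant. On a square sensor grid, with $\tau$ and $P$ fixed, $M/\log^2n\to\infty$ and $\lambda\sqrt n=o((\log L)^{3/4})$, both thresholds have order $\sqrt M(\log L)^{3/4}$. The weight in [1] is larger by a factor of order $\sqrt M/(\log L)^{3/4}$. On a path, Theorem 2 instead gives $\mathbb E\omega_+\ge c\sqrt{ML}$, which exceeds that weight once $L$ is a large multiple of $M$.

## VI. Conclusion

This paper located the total variation weight at which decentralized penalized quantile regression has the same stationary points as its centralized version. Sampling noise requires a weight of about $\sqrt{\tau(1-\tau)M}\,\Gamma$, and non-convexity adds a term whose worst-case order is $\lambda M\eta$. The network enters through cuts, with a change of regime at isoperimetric dimension two. The results concern the objective, so they apply to any algorithm whose limit points are stationary, but they do not establish convergence of a particular algorithm. Unbounded covariates and different distributions across nodes are not covered by the probabilistic results.
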